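\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\isdef}{\mathrel{\mathop:}=}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\Pnear}{P_{\mathrm{near}}}

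\title[Optimal complexity of dimension weighted fast multipole methods]
{The optimal complexity of dimension weighted fast multipole methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the cost of black-box fast multipole methods for $N$ uniformly
distributed random sites in a cuboid with edge lengths $b_1\ge b_2\ge\ldots$
The cost is that of a matrix-vector product with entrywise accuracy $N^{-a}$,
in exact arithmetic, and in the worst case over the dimension and over a class
of bounded, asymptotically smooth kernels. For the usual, coordinatewise notion
of asymptotic smoothness, we determine the optimal exponent of $N$ for every
weight sequence. It equals $2$ for all weights $b_k=k^{-r}$. For a rotation
invariant notion, which covers the Mat\'ern kernels, these weights admit an
exponent below $2$ if and only if $a<2r-1$, and the optimal exponent is
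$1+(\log r+\mathcal{O}(1))/r$ for fixed $a$ and $r\to\infty$. In the latter
class, general weights admit almost linear cost if and only if the geometric
mean of $b_1/b_d,\ldots,b_d/b_d$ tends to infinity. The upper bounds are
realized by an explicit method that uses only point values of the kernel.
The lower bounds are unconditional and hold for all linear algorithms.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Scattered data approximation with a globally supported kernel leads to a dense
$N\times N$ matrix, by which an iterative solver has to multiply repeatedly.
In a fixed dimension $d$, this product is available at essentially linear cost
through the fast multipole method, see \cite{FD09,GR87}, hierarchical matrices,
see \cite{Borm,H15}, or samplets, see \cite{HM22}. The constants in these bounds
grow exponentially in $d$. For arbitrary sites and many radial kernels, such
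growth is unavoidable under the strong exponential time hypothesis, see
\cite{ACSS20}. Techniques for high dimensions therefore adapt to the data, as in
\cite{ASKIT}, accept a cost per site of order $\varepsilon^{-2}$ or
$\varepsilon^{-1}$ for the accuracy $\varepsilon$, as in \cite{BCIS18,CKW24},
or place the sites on sparse grids, as in \cite{HR26,KW23}.

Harbrecht, Multerer and Quizi \cite{HMQ} proposed to exploit
\emph{dimension weights} instead. Their sites fill a cuboid with decaying edge
lengths $b_k$, as happens in uncertainty quantification, and the farfield is
interpolated by polynomials of weighted total degree. The motivation is that
summable weights yield dimension independent rates in polynomial approximation
and quadrature, see \cite{CD15,HHPS18}. The error bound in \cite{HMQ} contains a
factor $2^d$ and a Lebesgue constant, and the total cost is not estimated there.
The difficulty is that the weights lose their effect under refinement. A small
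cluster is essentially a cube in all directions that have been subdivided, and
for $b_k=k^{-r}$ there are about $\log(N)/r$ such directions. Hence it has been
unclear which weights, if any, remove the curse of dimensionality from the fast
multipole method.

In this article, we answer this question for black-box methods. We consider
independent, uniformly distributed sites and the entrywise accuracy $N^{-a}$ for
a fixed $a>0$. We ask for the smallest $\theta\in[0,1]$ such that a matrix-vector
product costs $N^{1+\theta+o(1)}$ operations in expectation, for all dimensions
and all kernels of a given class. The answer depends on the weights through
\begin{equation}\label{eq:kappa}
\kappa_d\isdef\frac1d\sum_{k=1}^d\log\frac{b_k}{b_d},\qquad
\kappa(\bs b)\isdef\liminf_{d\to\infty}\kappa_d,
\end{equation}
and through a related index $\chi(\bs b)$ defined in \eqref{eq:chi}.
For $b_k=k^{-r}$, there holds $\kappa(\bs b)=r$.

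Our main results are the following.
\begin{enumerate}
\item For the class of asymptotically smooth kernels used in \cite{HMQ}, we have
$\theta=\chi(\bs b)$ for all weights and all $a>0$, see Theorem~\ref{thm:A}.
In particular, $\theta=1$ for $b_k=k^{-r}$, however large $r$ is, and $\theta=0$
if and only if $\kappa_d/\log d\to\infty$.
\item For a rotation invariant subclass, which contains the Mat\'ern kernels,
we have $\theta=0$ if and only if $\kappa(\bs b)=\infty$. For fixed $a$ and large
finite $\kappa(\bs b)$, there holds
$\theta=(\log\kappa(\bs b)+\mathcal{O}(1))/\kappa(\bs b)$, see
Theorem~\ref{thm:B}.
\item For this subclass and $b_k=k^{-r}$, we have $\theta<1$ if and only if
$a<2r-1$, see Theorem~\ref{thm:C}.
\end{enumerate}
Thus, two notions of asymptotic smoothness that are equivalent in each fixed
dimension lead to very different complexities. Moreover, summability of the
weights is not the relevant property: there are weights
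$b_k\le\exp(-\sqrt k)$ for which neither class admits almost linear cost.

The upper bounds follow from a variant of the method in \cite{HMQ}, in which the
polynomial space and the admissibility condition are adapted to the finest
scale. To our knowledge, they are the first bounds for the total cost of a fast
multipole method on weighted cuboids that are uniform in $d$. The lower bounds
need no complexity hypothesis and apply to every linear algorithm, even one that
is tailored to the kernel and the sites. They concern the worst kernel of the
class, in a dimension that grows with $N$, and make no statement about a
particular kernel such as the exponential one. All results are asymptotic and
refer to exact arithmetic.

The article is organized as follows. Section~\ref{sec:problem} fixes the kernel
classes and the cost model, and Section~\ref{sec:aniso} collects properties of
the kernels and the weights. Section~\ref{sec:poly} provides polynomial
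approximation with dimension independent constants. The fast multipole method
is constructed and analyzed in Section~\ref{sec:fmm}. Section~\ref{sec:lower}
is devoted to lower bounds. The main theorems are proven in
Section~\ref{sec:optimal}, and Section~\ref{sec:conclusion} concludes.

We write $\log_+x\isdef\max\{0,\log x\}$ and
$\|\bs A\|_{\max}\isdef\max_{i,j}|A_{i,j}|$. Constants, including those hidden in
$\lesssim$ and $\mathcal{O}(\cdot)$, never depend on $d$ or $N$.

\section{Problem statement}\label{sec:problem}
Let $\bs b=(b_k)_{k\ge1}$ with $b_1\ge b_2\ge\ldots>0$ be a sequence of
\emph{dimension weights} and set
\[
\Bcal_d\isdef[0,b_1]\times\cdots\times[0,b_d].
\]
Unless stated otherwise, the \emph{data sites} $\bs x_1,\ldots,\bs x_N$ are
independent and uniformly distributed in $\Bcal_d$. Quasi-uniform sites are
treated in Remark~\ref{rem:quasi}. A \emph{kernel} is a continuous, symmetric
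function $\Kcal\colon\Bcal_d\times\Bcal_d\to\Rbb$, and its \emph{kernel matrix}
is $\bs K\isdef[\Kcal(\bs x_i,\bs x_j)]_{i,j=1}^N$.

The kernels in \cite{HMQ} are \emph{asymptotically smooth} in the sense that
\begin{equation}\label{eq:AS}
\big|\partial_{\bs x}^{\bs\alpha}\partial_{\bs y}^{\bs\beta}
\Kcal(\bs x,\bs y)\big|\le c_\Kcal
\frac{(|\bs\alpha|+|\bs\beta|)!}
{(\rho\|\bs x-\bs y\|_2)^{|\bs\alpha|+|\bs\beta|}}
\end{equation}
for all $\bs x\ne\bs y$ and all multi-indices. We express this condition and its
rotation invariant counterpart in terms of analytic extensions.

\begin{definition}\label{def:class}
Let $p\in\{1,2\}$ and $0<\rho\le1/8$. The class $\Acal_p^d(\rho)$ consists of all
kernels with $|\Kcal|\le1$ that have the following property. For all
$\bs x\neq\bs y$ in $\Bcal_d$, there is a holomorphic function of modulus at most
$1$ on
\[
\big\{(\bs x+\bs\zeta,\bs y+\bs\eta):\bs\zeta,\bs\eta\in\Cbb^d,\
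\|\bs\zeta\|_p,\|\bs\eta\|_p<\rho\|\bs x-\bs y\|_2\big\}
\]
which coincides with $\Kcal$ at all points of this set in
$\Bcal_d\times\Bcal_d$.
\end{definition}

Clearly, $\Acal_2^d(\rho)\subset\Acal_1^d(\rho)$, and both classes contain
$\Acal_2^d(1/8)$. Next, we specify the algorithms under consideration.

\begin{definition}
A \emph{linear straight-line program} of length $S$ starts from inputs
$g_1,\ldots,g_N$ and computes
\[
g_i=\lambda_ig_{i'}+\mu_ig_{i''},\qquad i',i''<i,\qquad i=N+1,\ldots,N+S,
\]
with fixed indices $i',i''$ and fixed scalars $\lambda_i,\mu_i\in\Rbb$. It
\emph{computes} $\bs A\in\Rbb^{N\times N}$ if $N$ designated values among the
$g_i$ form the vector $\bs A[g_1,\ldots,g_N]^\intercal$ for all inputs. We denote
by $\cost(\bs K,\varepsilon)$ the least length of a program which computes a
matrix $\widetilde{\bs K}$ with
$\|\bs K-\widetilde{\bs K}\|_{\max}\le\varepsilon$.
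\end{definition}

The program may depend on $\Kcal$ and on the sites in any way. Therefore, this
model includes the matrix-vector products of multipole methods, $\mathcal{H}$-
and $\mathcal{H}^2$-matrices, samplets, butterfly factorizations and low-rank
approximations, with the setup being free of charge. For fixed $\rho$ and $a>0$,
we define the \emph{complexity exponent} $\theta_p(\bs b,a)$ by
\[
1+\theta_p(\bs b,a)\isdef\limsup_{N\to\infty}\frac{1}{\log N}
\log\sup_{d\ge1}\ \sup_{\Kcal\in\Acal_p^d(\rho)}\Ebb\cost(\bs K,N^{-a}).
\]
Dense multiplication gives $\theta_p\le1$, and the kernel $\Kcal\equiv1$ gives
$\theta_p\ge0$. In our upper bounds, we count the setup as well. There, each
elementary operation on real numbers and each point evaluation of $\Kcal$ has
unit cost.

\section{Kernels and weights in high dimensions}\label{sec:aniso}
\subsection{Asymptotic smoothness}
If $g$ is holomorphic with $|g|\le A$ in the open $\ell^1$-ball of radius $s$
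around $\bs u$, then Cauchy's estimate on polydiscs with radii proportional to
$\alpha_k$ yields
\begin{equation}\label{eq:cauchy}
|\partial^{\bs\alpha}g(\bs u)|\le A(|\bs\alpha|/s)^{|\bs\alpha|}.
\end{equation}
The next lemma shows that $\Acal_1^d$ is the class of \cite{HMQ}, up to constants
that are independent of $d$.

\begin{lemma}\label{lem:classes}
\textup{(i)} Each $\Kcal\in\Acal_1^d(\rho)$ satisfies \eqref{eq:AS} with the
constants $1$ and $\rho/e$. Conversely, if \eqref{eq:AS} holds with $\rho\le1/2$,
then $\Kcal/(2c_\Kcal)\in\Acal_1^d(\rho/4)$.

\textup{(ii)} If $\Kcal(\bs x,\bs y)=\int_{[0,\infty)}
e^{-s\|\bs x-\bs y\|_2^2}\,\mathrm{d}\mu(s)$ for a probability measure $\mu$,
then $\Kcal\in\Acal_2^d(1/8)$.
\end{lemma}

\begin{proof}
Let $D\isdef\|\bs x-\bs y\|_2$. The first part of (i) follows from
\eqref{eq:cauchy} and $n^n\le e^nn!$. For the converse, let
$\|\bs\zeta\|_1+\|\bs\eta\|_1\le\rho D/2$. By the multinomial theorem, the terms
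of order $n$ in the Taylor series at $(\bs x,\bs y)$ have moduli that sum to at
most $c_\Kcal2^{-n}$. At real points of $\Bcal_d\times\Bcal_d$, the Taylor
remainder is at most $c_\Kcal(2/3)^n$, since the two arguments keep the distance
$3D/4$ along the segment. Hence the series provides the extension.

For (ii), note that $\|\bs\zeta-\bs\eta\|_2\le D/4$ implies
\begin{equation}\label{eq:realpart}
\operatorname{Re}\sum_{k=1}^d(x_k-y_k+\zeta_k-\eta_k)^2
\ge D^2-\frac{D^2}{2}-\frac{D^2}{16}=\frac7{16}D^2.
\end{equation}
Thus, the integral extends holomorphically with modulus at most $1$.
\end{proof}

By Schoenberg's theorem \cite{Sch38}, part (ii) covers all normalized continuous
radial kernels that are positive semidefinite in every dimension. This includes
the Gaussian and the Mat\'ern kernels with arbitrary length scale.

\subsection{Dimension weights}
For a mesh size $t>0$, we set
\[
H_d(t)\isdef\sum_{k=1}^d\log_+\frac{b_k}{t},\qquad
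m_d(t)\isdef\#\{k\le d:b_k>t\}.
\]
A grid of mesh size $t$ subdivides $m_d(t)$ directions of $\Bcal_d$ and has
roughly $e^{H_d(t)}$ cells. Besides $\kappa(\bs b)$ from \eqref{eq:kappa}, we
need the index
\begin{equation}\label{eq:chi}
\chi(\bs b)\isdef\limsup_{d\to\infty}\chi_d,\qquad
\chi_d\isdef\sup_{0<t<b_d}\bigg(1-\frac{H_d(\sqrt d\,t)}{H_d(t)}\bigg)\in[0,1].
\end{equation}
For $d\ge2$, there holds
\begin{equation}\label{eq:chikappa}
\frac{\log d}{2\kappa_d+\log d}\le\chi_d\le\frac{\log d}{2\kappa_d}.
\end{equation}
The left inequality is the choice $t=b_d/\sqrt d$. The right one follows from
$H_d(t)\ge d\kappa_d$ and $H_d(t)-H_d(\sqrt d\,t)\le\frac d2\log d$.
Consequently, $\chi(\bs b)=1$ whenever $\kappa(\bs b)<\infty$, and
$\chi(\bs b)=0$ if and only if $\kappa_d/\log d\to\infty$.

\begin{example}\label{ex:weights}
(i) For $b_k=k^{-r}$, we have $\kappa_d=\frac rd\log(d^d/d!)\to r$ and
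$\chi(\bs b)=1$.

(ii) For $b_k=\exp(-c\log^2k)$ with $c>0$, we have $\kappa(\bs b)=\infty$ and
$\chi(\bs b)=1-e^{-1/(4c)}$. Indeed, uniformly in $s\in\Rbb$,
\[
\frac{H_d(b_dd^{-s})}{d\log d}=F(s)+o(1),\qquad
F(s)\isdef\int_0^1\max\{0,s-2c\log x\}\,\mathrm{d}x.
\]
Here, $F(s)=2c+s$ for $s\ge0$ and $F(s)=2ce^{s/(2c)}$ for $s\le0$. As $\log F$ is
concave, the infimum of $F(s-1/2)/F(s)$ over $s\ge0$ is attained at $s=0$.

(iii) For $b_k=\exp(-\sqrt k)$, we have $\kappa_d\gtrsim\sqrt d$ for $d\geq 2$,
so that $\chi(\bs b)=0$. Now choose integers $0=d_0<d_1<\ldots$ with
$d_{j-1}/\sqrt{d_j}\to0$, and consider the smaller weights
$b_k=\exp(-\sqrt{d_j})$ for $d_{j-1}<k\le d_j$. They satisfy
$\kappa_{d_j}\le d_{j-1}/\sqrt{d_j}$, hence $\kappa(\bs b)=0$ and
$\chi(\bs b)=1$.
\end{example}

The following lemma shows that $\kappa(\bs b)$ controls the shape of the clusters
on all scales.

\begin{lemma}\label{lem:weights}
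Let $0<\kappa<\kappa(\bs b)$, and let $m_0\ge1$ be such that $\kappa_m\ge\kappa$
for all $m\ge m_0$. For $d\ge1$ and $t>0$, set
\begin{equation}\label{eq:M}
M\isdef\lceil H_d(t)/\kappa\rceil+m_0,\qquad
\sigma_k\isdef\min\{1,(M/k)^\kappa\}.
\end{equation}
Then, $m_d(t)\le M$ and $\min\{1,b_k/t\}\le\sigma_k$ for all $k\le d$. Moreover,
\begin{equation}\label{eq:Hgrowth}
H_d(Wt)\ge W^{-1/\kappa}H_d(t)-\kappa m_0\quad\text{for all }W\ge1.
\end{equation}
\end{lemma}

\begin{proof}
If $m=m_d(s)\ge m_0$, then $H_d(s)\ge m\kappa_m\ge\kappa m$. Hence, the
continuous, piecewise linear function $G(u)\isdef H_d(e^{-u})+\kappa m_0$
satisfies $m_d(e^{-u})\le G(u)/\kappa$ for all $u$. The left-hand side is $G'(u)$
almost everywhere, so that $G(u+v)\le e^{v/\kappa}G(u)$ for $v\ge0$. This gives
\eqref{eq:Hgrowth} as well as
\[
m_d(s)\le(t/s)^{1/\kappa}M\quad\text{for }s\le t.
\]
The choice $s=t$ shows $m_d(t)\le M$, so $\sigma_k=1$ whenever $b_k>t$. If
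$b_k\le t$, we let $s\nearrow b_k$ and obtain $k\le(t/b_k)^{1/\kappa}M$, which
is the remaining claim.
\end{proof}

\section{Weighted total degree polynomial approximation}\label{sec:poly}
In this section, we fix $p\in\{1,2\}$, numbers $\kappa>1/p$ and
$0<\gamma<\kappa-1/p$, and integers $M,q\ge1$. With $\sigma_k$ as in
\eqref{eq:M}, we approximate on the set of all $\bs u$ with $|u_k|\le\sigma_k$.
We introduce the integer weights and the downward closed index set
\[
\omega_k\isdef1+\lfloor\gamma\log_+(k/M)\rfloor,\qquad
\Lambda\isdef\{\bs\alpha\in\Nbb_0^d:\bs\omega\cdot\bs\alpha\le q\}.
\]
Note that the first $M$ directions are treated isotropically. Comparing the sum
with an integral, we find
\begin{equation}\label{eq:R0}
\bigg(\sum_{k=1}^d(e^{\omega_k}\sigma_k)^p\bigg)^{1/p}\le\frac e3R_0,\qquad
R_0\isdef3\bigg(\frac{p(\kappa-\gamma)}{p(\kappa-\gamma)-1}M\bigg)^{1/p}.
\end{equation}
We set $U\isdef\{\bs u\in\Cbb^d:\|\bs u\|_p<R_0\}$. The cardinality of $\Lambda$
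is estimated by the usual generating function argument.

\begin{lemma}\label{lem:card}
For every $\delta>0$, there holds
$|\Lambda|\le e^{(1+\delta)q/\gamma}(1+\gamma)^Me^{2M/\delta}$.
\end{lemma}

\begin{proof}
With $\beta\isdef(1+\delta)/\gamma$, we have
\[
|\Lambda|\le\sum_{\bs\alpha\in\Nbb_0^d}e^{\beta(q-\bs\omega\cdot\bs\alpha)}
=e^{\beta q}\prod_{k=1}^d\frac1{1-e^{-\beta\omega_k}}.
\]
Each factor with $k\le M$ is at most $1+1/\beta\le1+\gamma$. For $k>M$, there
holds $e^{-\beta\omega_k}\le(M/k)^{1+\delta}$. Thus, the logarithm of the
remaining product is bounded by
\[
\sum_{l\ge1}\frac1l\sum_{k>M}\bigg(\frac Mk\bigg)^{l(1+\delta)}
\le\sum_{l\ge1}\frac{M}{l(l(1+\delta)-1)}
\le\frac M\delta\sum_{l\ge1}\frac1{l^2}\le\frac{2M}\delta.\qedhere
\]
\end{proof}

We interpolate at the nodes $h\bs\alpha$, $\bs\alpha\in\Lambda$, in Newton's form,
compare \cite{CCS14}. That is,
\begin{equation}\label{eq:newton}
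(I_hg)(\bs u)\isdef\sum_{\bs\alpha\in\Lambda}\Delta_h^{\bs\alpha}g
\prod_{k=1}^d\binom{u_k/h}{\alpha_k},\qquad
\Delta_h^{\bs\alpha}g\isdef\sum_{\bs\beta\le\bs\alpha}
(-1)^{|\bs\alpha-\bs\beta|}\binom{\bs\alpha}{\bs\beta}g(h\bs\beta).
\end{equation}
For small $h$, this is close to a Taylor polynomial, and no Lebesgue constant
enters the error estimate.

\begin{lemma}\label{lem:interp}
Let $g$ be holomorphic in $U$ with $|g|\le A$, and let
\begin{equation}\label{eq:h}
0<h\le\frac{e^{-q}}{10|\Lambda|(q+1)^{q+2}}.
\end{equation}
Then, $|g(\bs u)-(I_hg)(\bs u)|\le e^{-q}A$ whenever $|u_k|\le\sigma_k$ for all
$k$.
\end{lemma}

\begin{proof}
By \eqref{eq:R0}, the univariate function
$z\mapsto g(z^{\omega_1}u_1,\ldots,z^{\omega_d}u_d)$ is holomorphic and bounded
by $A$ in a neighborhood of the disc $|z|\le e$. Its $l$-th Taylor coefficient is
$\sum_{\bs\omega\cdot\bs\alpha=l}\partial^{\bs\alpha}g(\bs0)
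\bs u^{\bs\alpha}/\bs\alpha!$ and has modulus at most $Ae^{-l}$. Evaluating at
$z=1$ gives
\[
|g(\bs u)-g_\Lambda(\bs u)|\le\frac{e^{-q}A}{e-1}\le0.6\,e^{-q}A,\qquad
g_\Lambda(\bs u)\isdef\sum_{\bs\alpha\in\Lambda}
\partial^{\bs\alpha}g(\bs0)\frac{\bs u^{\bs\alpha}}{\bs\alpha!}.
\]

It remains to compare $g_\Lambda$ with $I_hg$. Let $\bs\alpha\in\Lambda$, so that
$|\bs\alpha|\le q$. The quotient $h^{-|\bs\alpha|}\Delta_h^{\bs\alpha}g$ is a mean
value of $\partial^{\bs\alpha}g$ over points of $\ell^1$-norm at most $hq\le1$.
As $R_0\ge3$, we may apply \eqref{eq:cauchy} with $s=1$ at all such points and
obtain
\[
|\partial^{\bs\alpha}g(\bs0)|\le q^qA,\qquad
\big|h^{-|\bs\alpha|}\Delta_h^{\bs\alpha}g-\partial^{\bs\alpha}g(\bs0)\big|
\le hq(q+1)^{q+1}A.
\]
The polynomial
\[
\pi_{\bs\alpha}(\bs u)\isdef\bs\alpha!\,h^{|\bs\alpha|}
\prod_{k}\binom{u_k/h}{\alpha_k}=\prod_{k}\prod_{i=0}^{\alpha_k-1}(u_k-ih)
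\]
satisfies
$|\pi_{\bs\alpha}(\bs u)-\bs u^{\bs\alpha}|\le(1+hq)^q-1\le2hq^2\le1$, and hence
$|\pi_{\bs\alpha}(\bs u)|\le2$. Therefore, corresponding terms of $g_\Lambda$ and
$I_hg$ differ by at most $4h(q+1)^{q+2}A$. By \eqref{eq:h}, the sum of these
differences is at most $0.4\,e^{-q}A$.
\end{proof}

For kernels, we use the Boolean sum of the two interpolation operators, see
\cite{Gor71}, in place of their tensor product. This squares the error and only
doubles the rank, which is essential for the threshold in Theorem~\ref{thm:C}.

\begin{corollary}\label{cor:boolean}
Let $f$ be holomorphic in $U\times U$ with $|f|\le1$, assume \eqref{eq:h}, and set
\[
\widetilde f\isdef(I_h\otimes\Id+\Id\otimes I_h-I_h\otimes I_h)f.
\]
Then, $|f(\bs u,\bs v)-\widetilde f(\bs u,\bs v)|\le e^{-2q}$ whenever
$|u_k|,|v_k|\le\sigma_k$ for all $k$.
\end{corollary}

\begin{proof}
There holds $f-\widetilde f=((\Id-I_h)\otimes(\Id-I_h))f$. For fixed $\bs u$, the
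function $\bs v\mapsto(((\Id-I_h)\otimes\Id)f)(\bs u,\bs v)$ is holomorphic in
$U$ and bounded by $e^{-q}$ due to Lemma~\ref{lem:interp}. A second application
of the lemma yields the claim.
\end{proof}

\section{A fast multipole method with dimension independent cost}\label{sec:fmm}
Let $\Kcal\in\Acal_p^d(\rho)$ and $0<\varepsilon<1$. The method has the parameters
\[
1/p<\kappa<\kappa(\bs b),\qquad0<\gamma<\kappa-1/p,\qquad0<t<b_1.
\]
We abbreviate $H\isdef H_d(t)$, take $M$ from \eqref{eq:M} and $R_0$ from
\eqref{eq:R0}, and set
\[
q\isdef\lceil\tfrac12\log(1/\varepsilon)\rceil,\qquad R\isdef R_0/\rho\ge\sqrt M.
\]

\subsection{Clustering}
Let $J$ be the least integer with $2^Jt\ge b_1$, so that $1\le J\le1+H/\log2$, and
set $t_j\isdef2^{J-j}t$ for $j=0,\ldots,J$. On level $j$, we split $[0,b_k]$ into
$n_{k,j}$ equal intervals, where $n_{k,j}$ is the least power of two that is at
least $\max\{1,b_k/t_j\}$. The products of these intervals are the \emph{cells}
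of level $j$. They form a tree with root $\Bcal_d$, and the sites in a cell form
a \emph{cluster}. By Lemma~\ref{lem:weights}, the edge lengths
$\ell_{k,j}\isdef b_k/n_{k,j}$ satisfy
\begin{equation}\label{eq:edges}
\ell_{k,j}\le\sigma_kt_j,\qquad\text{and $n_{k,j}>1$ implies $k\le M$ and
$\ell_{k,j}>t_j/2$.}
\end{equation}

\begin{definition}
Two cells of level $j$ with centers $\bs c,\bs c'$ are \emph{admissible} if
$\|\bs c-\bs c'\|_2\ge Rt_j$. The \emph{farfield} consists of all admissible pairs
whose parents are not admissible. The \emph{nearfield} consists of all pairs of
level $J$ that are not admissible.
\end{definition}

By \eqref{eq:edges}, the distance between the centers of two cells of level $j$
differs from that of their parents by at most $\sqrt Mt_j\le Rt_j$. Hence,
children of admissible pairs are admissible, and farfield and nearfield partition
the matrix. Moreover, each pair in this partition satisfies
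$\|\bs c-\bs c'\|_2\le3Rt_j$.

We label the cells of level $j$ by their offsets $\bs i\in\Zbb^d$ from a given
cell. In view of \eqref{eq:edges}, its partners in the partition satisfy
$\|\bs i\|_2\le6R$. Let $\Csp$ be the largest number of cells with this property,
taken over all cells and levels. This bounds the sparsity constant of
\cite{GH03}. Further, let $\Pnear$ be the probability that two independent,
uniformly distributed points lie in a nearfield pair.

\begin{lemma}\label{lem:sparsity}
For every $w\ge1$, there holds
\[
\Csp\le2^M\exp\big(36R^2/w^2+H-H_d(3wt)\big),\qquad
\Pnear\le\exp\big(36R^2/w^2-H_d(3wt)\big).
\]
\end{lemma}

\begin{proof}
The component $i_k$ ranges over $n_{k,j}\le n_{k,J}$ integers, and
$\sum_{i\in\Zbb}e^{-i^2/w^2}\le1+\sqrt\pi w\le3w$. Thus,
\[
\Csp\le\max\sum_{\bs i}e^{(36R^2-\|\bs i\|_2^2)/w^2}
\le e^{36R^2/w^2}\prod_{k=1}^d\min\{n_{k,J},3w\}.
\]
We have $n_{k,J}=1$ if $b_k\le t$, and $n_{k,J}\le2b_k/t$ for the at most $M$
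other indices. The first claim follows from
$\sum_k\log_+\min\{b_k/t,3w\}=H-H_d(3wt)$. For the second, we divide by the number
$\prod_kn_{k,J}$ of finest cells and use $n_{k,J}\ge b_k/t$.
\end{proof}

\subsection{Farfield approximation}
Consider a farfield pair of level $j$ with centers $\bs c,\bs c'$ and clusters
$\nu,\nu'$. Since $\rho R=R_0$, the function
\[
f(\bs u,\bs v)\isdef\Kcal(\bs c+t_j\bs u,\bs c'+t_j\bs v)
\]
extends holomorphically to $U\times U$ with $|f|\le1$. By \eqref{eq:edges}, the
points of the two cells correspond to $|u_k|,|v_k|\le\sigma_k$. We choose $h$ such
that \eqref{eq:h} and $h\le b_d/(4qb_1)$ hold. As $t_j<2b_1$, the latter ensures
that the nodes $Y\isdef\{\bs c+t_jh\bs\alpha:\bs\alpha\in\Lambda\}$ lie in the
first cell, and likewise $Y'$ in the second.

Let $\bs P_\nu$ contain the values of the Newton polynomials from
\eqref{eq:newton} at the rescaled sites of $\nu$, and let
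$\bs T\isdef\big[(-1)^{|\bs\alpha-\bs\beta|}\binom{\bs\alpha}{\bs\beta}
\big]_{\bs\alpha,\bs\beta\in\Lambda}$. Then, $\widetilde f$ from
Corollary~\ref{cor:boolean} yields the block
\begin{equation}\label{eq:block}
\widetilde{\bs K}_{\nu,\nu'}\isdef
\bs P_\nu\bs T\bs K_{Y,\nu'}
+\bs K_{\nu,Y'}\bs T^\intercal\bs P_{\nu'}^\intercal
-\bs P_\nu\bs T\bs K_{Y,Y'}\bs T^\intercal\bs P_{\nu'}^\intercal,
\end{equation}
where the subscripts of $\bs K$ indicate the points at which the kernel is
evaluated. We keep \eqref{eq:block} in factorized form if
$\min\{|\nu|,|\nu'|\}>|\Lambda|$. All other farfield blocks and all nearfield
blocks are stored exactly. This defines $\widetilde{\bs K}$.

\subsection{Error and cost analysis}
By the \emph{cost} of a part of the matrix, we mean the number of operations for
its assembly and for one matrix-vector product.

\begin{theorem}\label{thm:fmm}
For arbitrary sites, there holds
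$\|\bs K-\widetilde{\bs K}\|_{\max}\le\varepsilon$, and the farfield costs at most
\[
(M+J+q)^{\mathcal{O}(1)}N\Csp|\Lambda|,
\]
including the clustering. The cost of the nearfield is proportional to its number
of entries. For independent, uniformly distributed sites, the expectation of this
number is at most $N+N^2\Pnear$.
\end{theorem}

\begin{proof}
The error bound is Corollary~\ref{cor:boolean}. Set $n\isdef|\Lambda|$. An exactly
stored farfield block has $|\nu||\nu'|\le n(|\nu|+|\nu'|)$ entries. Otherwise,
$n^2\le n|\nu|$, and all factors in \eqref{eq:block} have
$\mathcal{O}(n(|\nu|+|\nu'|))$ entries. Each entry is a kernel value or is
computed in $q^{\mathcal{O}(1)}$ operations, since $|\bs\alpha|\le q$. The factors
are applied to a vector one after the other. The clusters of one level are
disjoint, and each has at most $\Csp$ partners. Therefore, the sum of
$n(|\nu|+|\nu'|)$ over the farfield is at most $2J\Csp nN$.

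A cell is identified by at most $MJ$ bits, which depend on the first $M$
coordinates only. We store the nonempty cells in a prefix tree and find their
partners by a depth-first enumeration of the offsets with $\|\bs i\|_2\le6R$. This
takes $(M+J)^{\mathcal{O}(1)}N\Csp$ operations. The claims on the nearfield are
immediate.
\end{proof}

We record two choices of the parameters. The first one is suited to large
$\kappa$.

\begin{corollary}\label{cor:large}
Let $3\le\kappa<\kappa(\bs b)$ and $\gamma=\kappa-2$, and set
$\Gamma\isdef H-H_d(3M^{1/p-1/2}t)$. There is a constant $C$, depending only on
$\rho$, such that $\Pnear\le C^Me^{\Gamma-H}$ and $\Csp\le C^Me^\Gamma$, and the
farfield costs at most
\[
(M+J+q)^{\mathcal{O}(1)}N\varepsilon^{-3/\kappa}(C\kappa)^Me^{\Gamma}.
\]
For $p=2$, there holds $\Gamma\le M\log3$.
\end{corollary}

\begin{proof}
We have $R\le6M^{1/p}/\rho$. Thus, $w=M^{1/p-1/2}$ gives
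$36R^2/w^2\le1296M/\rho^2$ in Lemma~\ref{lem:sparsity}. Lemma~\ref{lem:card} with
$\delta=1$ and $\gamma\ge\kappa/3$ yields
$|\Lambda|\le e^2\varepsilon^{-3/\kappa}(e^2\kappa)^M$. The last claim follows
from $m_d(t)\le M$.
\end{proof}

The second choice works for all $\kappa>1/2$.

\begin{corollary}\label{cor:small}
Let $p=2$, $1/2<\kappa<\kappa(\bs b)$ and $\tau>1/(2\kappa-1)$. For a suitable
$\gamma$, there are $c,C>0$, independent of $d$, $N$, $t$ and $\varepsilon$, such
that $\Pnear\le Ce^{-cH}$ and the farfield costs at most
$CN\varepsilon^{-\tau}e^{CH}$.
\end{corollary}

\begin{proof}
Choose $\gamma<\kappa-1/2$ and $\delta>0$ with $(1+\delta)/(2\gamma)<\tau$. Then,
$36R^2\le C_1(H+1)$ and $M+J\le C_1(H+1)$ for some constant $C_1$. The cost bound
follows from Theorem~\ref{thm:fmm}, Lemma~\ref{lem:card}, and
Lemma~\ref{lem:sparsity} with $w=1$. For general $w$, Lemma~\ref{lem:sparsity} and
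\eqref{eq:Hgrowth} give
\[
\Pnear\le\exp\big(C_1(H+1)w^{-2}-(3w)^{-1/\kappa}H+\kappa m_0\big).
\]
As $1/\kappa<2$, we can fix $w\ge1$ such that
$c\isdef(3w)^{-1/\kappa}-C_1w^{-2}>0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We construct kernels whose matrices encode many independent signs. This follows
the pattern of the entropy estimates for analytic functions in \cite{KT59}. A
counting argument then excludes short programs.

\subsection{Counting programs}
We use Warren's theorem \cite{War68} in the version of \cite{PR93}, see also
\cite{Alon95}: If $E\ge l$, then $E$ real polynomials of degree at most $s$ in $l$
variables attain at most $(8esE/l)^l$ different sign vectors in $\{-1,0,1\}^E$.
Its use for proving that most sign matrices are complex goes back at least to
\cite{AFR85}.

\begin{lemma}\label{lem:count}
Let $N\ge2$, let $L_1,\ldots,L_E$ with $E\le N^2$ be affine functionals on
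$\Rbb^{N\times N}$, and let $S$ be an integer with $N\le S\le E/(200\log N)$. If
$\bs\xi$ is uniformly distributed in $\{-1,1\}^E$, then the following holds with
probability at least $1/2$. For every matrix $\bs A$ computed by a program of
length at most $S$, we have $\xi_iL_i(\bs A)\le0$ for at least $E/4$ indices $i$.
\end{lemma}

\begin{proof}
We may assume that the length is exactly $S$. There are at most
$(N+S)^{2S+N}\le N^{6S}$ choices for the indices $i',i''$ and the designated
outputs. For each choice, the values $L_i(\bs A)$ are polynomials of degree at
most $S$ in the $2S$ scalars of the program. They attain at most
$(4eE)^{2S}\le N^{12S}$ sign vectors. By Hoeffding's inequality, a fixed sign
vector differs from $\bs\xi$ in fewer than $E/4$ places with probability at most
$e^{-E/8}$. The failure probability is therefore at most
\[
N^{18S}e^{-E/8}\le e^{-0.035E}<1/2,
\]
where we used $E\ge400\log2$.
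\end{proof}

\subsection{Incompressible nearfields}
The first construction places random signs on all pairs of sites within a
distance of $W$ mesh widths per coordinate.

\begin{proposition}\label{prop:near}
There is an absolute constant $C_0\ge2$ with the following property. Let
$p\in\{1,2\}$, let $d,W\ge1$ be integers, let $0<t<b_d$, and set
\[
N\isdef\lceil e^{H_d(t)}\rceil,\quad
S\isdef\bigg\lfloor\frac{Ne^{H_d(t)-H_d(Wt)}}{C_0^d\log N}\bigg\rfloor,\quad
\varepsilon_0\isdef C_0^{-d}\exp\big(-2Wd^{3/2-1/p}\big).
\]
If $S\ge N$, then there is a kernel $\Kcal\in\Acal_p^d(1/8)$ for which the
following holds with probability at least $1/4$. Every matrix computed by a
program of length at most $S$ differs from $\bs K$ by more than $\varepsilon_0$ in
at least $S$ entries. In particular, $\Ebb\cost(\bs K,\varepsilon)\ge S/4$ for all
$\varepsilon\le\varepsilon_0$.
\end{proposition}

\begin{proof}
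The classes are invariant under dilations, so we may assume $t=1$. Then, $\Bcal_d$
has volume $e^H$ with $H=H_d(1)$. It contains a grid of
$\prod_k\lfloor b_k\rfloor\ge2^{-d}e^H$ unit cubes $Q_{\bs z}$, labeled by their
centers $\bs z\in Z_0$. We combine up to $W$ consecutive cubes in each direction
into a \emph{group}. There are at most $2^de^{H_d(W)}$ groups, and each has
diameter at most $W\sqrt d$.

\emph{Peak functions.} Let $\psi(\bs x)\isdef\prod_k(\sin(x_k)/x_k)^2$. For
$\zeta\in\Cbb$, there holds
$|\sin(\zeta)/\zeta|^2\le e^{2|\operatorname{Im}\zeta|}
\min\{1,|\operatorname{Re}\zeta|^{-2}\}$. Moreover,
\[
\sum_{i\in\Zbb}\sup_{|u|\le1/2}\min\{1,|u+i|^{-2}\}<5.
\]
Hence, for $\bs\zeta\in\Cbb^d$ and $\bs z\in Z_0$,
\begin{equation}\label{eq:psi}
\sum_{\bs z'\in Z_0}|\psi(\bs\zeta-\bs z')|
\le5^de^{2\|\operatorname{Im}\bs\zeta\|_1},\qquad
\sum_{\bs z'\in Z_0}\sup_{\bs x\in Q_{\bs z}}\psi(\bs x-\bs z')\le5^d.
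\end{equation}
In addition, $\psi(\bs x-\bs z)\ge0.9^d$ for $\bs x\in Q_{\bs z}$.

Select each center independently with probability $\frac18(0.9/5)^d$. Given that
$\bs z$ is selected, Markov's inequality shows that, with probability at least
$1/2$, the other selected centers contribute at most $0.9^d/4$ to the second sum
in \eqref{eq:psi}. We keep only the selected centers with this property. Thus,
there exists $Z\subset Z_0$ with $|Z|\ge\frac1{16}0.09^de^H$ and
\begin{equation}\label{eq:dominance}
\sum_{\bs z'\in Z\setminus\{\bs z\}}\psi(\bs x-\bs z')
\le\frac14\psi(\bs x-\bs z)\quad\text{for all }\bs z\in Z,\ \bs x\in Q_{\bs z}.
\end{equation}

\emph{The kernel.} Let $\bs\Xi=[\xi_{\bs z,\bs z'}]_{\bs z,\bs z'\in Z}$ be
symmetric. Its entries are independent uniform signs for unordered pairs in the
same group, including $\bs z=\bs z'$, and zero otherwise. With
\[
\Omega\isdef d^{1-1/p},\qquad L\isdef W\sqrt d\,\Omega=Wd^{3/2-1/p},\qquad
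\lambda\isdef\frac{\Omega}{W\sqrt d},
\]
we define
\begin{equation}\label{eq:hardkernel}
\Kcal(\bs x,\bs y)\isdef25^{-d}e^{-L/7}e^{-\lambda\|\bs x-\bs y\|_2^2}
\sum_{\bs z,\bs z'\in Z}\xi_{\bs z,\bs z'}\psi(\bs x-\bs z)\psi(\bs y-\bs z').
\end{equation}
This function is entire. Let $D=\|\bs x-\bs y\|_2$ and
$\|\bs\zeta\|_p,\|\bs\eta\|_p\le D/8$. From \eqref{eq:realpart}, \eqref{eq:psi}
and $\|\cdot\|_1\le\Omega\|\cdot\|_p$, we obtain
\[
|\Kcal(\bs x+\bs\zeta,\bs y+\bs\eta)|
\le\exp\bigg(-\frac L7+\frac{\Omega D}2-\frac7{16}\lambda D^2\bigg)
\le\exp\bigg(-\frac L7+\frac{\Omega^2}{7\lambda}\bigg)=1.
\]
Hence, $\Kcal\in\Acal_p^d(1/8)$.

Next, let $\bs x\in Q_{\bs z}$ and $\bs y\in Q_{\bs z'}$, where $\bs z,\bs z'\in Z$
belong to the same group. Then, $\lambda\|\bs x-\bs y\|_2^2\le L$. By
\eqref{eq:dominance}, the terms of the sum in \eqref{eq:hardkernel} other than
that of $(\bs z,\bs z')$ have total modulus at most $(5/4)^2-1=9/16$ times the
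modulus of this term. For sufficiently large $C_0$, it follows that
\begin{equation}\label{eq:signs}
\xi_{\bs z,\bs z'}\Kcal(\bs x,\bs y)\ge\frac7{16}
\bigg(\frac{0.81}{25}\bigg)^de^{-8L/7}>\varepsilon_0.
\end{equation}

\emph{The sites.} A cube contains no site with probability
$(1-e^{-H})^N\le1/e$. By Markov's inequality, at least a quarter of the cubes
$Q_{\bs z}$, $\bs z\in Z$, are occupied with probability at least
$1-4/(3e)>1/2$. We fix such a set of sites and choose one site in each of these
cubes. By the Cauchy--Schwarz inequality, the number $E$ of unordered pairs of
chosen sites in a common group, repetitions allowed, satisfies
\[
E\ge\frac{(|Z|/4)^2}{2\cdot2^de^{H_d(W)}}\ge200S\log N
\]
for sufficiently large $C_0$. Here, we used $e^H\ge N/2$.

We apply Lemma~\ref{lem:count} to the corresponding $E$ matrix entries. With
probability at least $1/2$ with respect to $\bs\Xi$, every program of length at
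most $S$ gets at least $E/4\ge S$ of their signs wrong. By \eqref{eq:signs}, each
of these entries has an error larger than $\varepsilon_0$. The joint probability
is at least $1/4$, and averaging provides a fixed $\bs\Xi$ with the asserted
property.
\end{proof}

\subsection{Incompressible farfields}
The second construction uses the short edges of the cuboid. The kernel is a
random polynomial, whose size is estimated as in the Kahane--Salem--Zygmund
inequality, see \cite{Kah85}.

\begin{proposition}\label{prop:far}
Let $b_k=k^{-r}$ with $r>0$, and let $a>0$ satisfy $a\ge2r-1$. Then,
$\theta_2(\bs b,a)=1$.
\end{proposition}

\begin{proof}
Set $s\isdef\max\{0,r-1/2\}$ and $l_0\isdef\lceil1/a\rceil$, and fix an integer
$l>l_0$. For $n\to\infty$, we take $d=ln$ and $N=n^{l+l_0}$. Since $a\ge2s$, there
holds
\begin{equation}\label{eq:Na}
N^{-a}\le n^{-2ls-1}.
\end{equation}
We normalize the coordinates by $\hat x_k\isdef\sqrt{12}(x_k/b_k-1/2)$, split
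$\hat{\bs x}$ into $l$ parts $\hat{\bs x}^{(i)}$ of length $n$, and set
\[
\Phi(\bs x)\isdef n^{-l/2}\hat{\bs x}^{(1)}\otimes\cdots\otimes\hat{\bs x}^{(l)}
\in\Rbb^{n^l}.
\]
Let $\bs\Xi$ be a symmetric $n^l\times n^l$ matrix with independent uniform signs
on and above the diagonal.

\emph{The kernel.} Consider the multilinear form
\[
T\isdef(\bs u_1\otimes\cdots\otimes\bs u_l)^\intercal\,\bs\Xi\,
(\bs v_1\otimes\cdots\otimes\bs v_l).
\]
For fixed unit vectors in $\Rbb^n$, it is a sum of independent signs whose
coefficients have squares that sum to at most $2$. Hoeffding's inequality gives
$|T|\le4\sqrt d$ except with probability $2e^{-4d}$. The unit sphere of $\Rbb^n$
has a $1/2$-net with at most $5^n$ points, and $25^de^{-4d}\to0$. Thus, with
probability tending to one, the bound holds whenever all $2l$ arguments lie in
the net. Passing to the whole sphere and then to complex vectors costs a factor
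$2$ per argument in each step. Hence, $|T|\le4\cdot16^l\sqrt d$ for all complex
unit vectors.

We have $\operatorname{diam}(\Bcal_d)^2\lesssim d^{\max\{0,1-2r\}}\log d$. Let
$\bs z=\bs x+\bs\zeta$ with $\bs x\in\Bcal_d$ and
$\|\bs\zeta\|_2\le\operatorname{diam}(\Bcal_d)$. Then,
\[
n^{-1/2}\|\hat{\bs z}^{(i)}\|_2\le\sqrt3+\sqrt{12}\,n^{-1/2}d^r
\operatorname{diam}(\Bcal_d)\le n^{s+o(1)}.
\]
Consequently, there is a deterministic number $A=n^{-1/2-2ls-o(1)}$ such that
\[
\Kcal(\bs x,\bs y)\isdef A\,\Phi(\bs x)^\intercal\bs\Xi\,\Phi(\bs y)
\]
belongs to $\Acal_2^d(1/8)$ with probability tending to one. By \eqref{eq:Na}, we
have $N^{-a}\le A/6$ for large $n$.

\emph{The sites.} For a uniformly distributed point, there holds
$\Ebb\,\Phi\Phi^\intercal=n^{-l}\bs I$ and $\|\Phi\|_2^2\le3^l$. The matrix
Chernoff inequality \cite{Tro12} states that a sum of independent positive
semidefinite $k\times k$ matrices of norm at most $B$, with expectation
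$\mu\bs I$, has an eigenvalue below $\mu/2$ with probability at most
$ke^{-\mu/(8B)}$. We apply it with $k=n^l$, $B=3^l$ and $\mu=n^{l_0}$. With
probability tending to one, the matrix $\bs\Phi$ with the rows
$\Phi(\bs x_i)^\intercal$ therefore has a left inverse with
$\|\bs\Phi^+\|_2^2\le2n^l/N$.

Fix such sites. As $\bs K=A\bs\Phi\bs\Xi\bs\Phi^\intercal$, the bound
$\|\bs K-\widetilde{\bs K}\|_{\max}\le N^{-a}$ implies
\[
\big\|\bs\Xi-A^{-1}\bs\Phi^+\widetilde{\bs K}(\bs\Phi^+)^\intercal\big\|_F
\le\frac{2n^l}{AN}\,N^{1-a}\le\frac{n^l}3.
\]
The $E=n^l(n^l+1)/2$ entries of
$A^{-1}\bs\Phi^+\widetilde{\bs K}(\bs\Phi^+)^\intercal$ on and above the diagonal
are linear functionals of $\widetilde{\bs K}$ that do not depend on $\bs\Xi$. At
most $n^{2l}/9<E/4$ of them fail to have the sign of $\bs\Xi$. We apply
Lemma~\ref{lem:count} with $S=\lfloor E/(200\log N)\rfloor$, which exceeds $N$ for
large $n$. It shows that $\cost(\bs K,N^{-a})>S$ with probability at least $1/2$.

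Altogether, for large $n$, there is a fixed $\bs\Xi$ with
$\Kcal\in\Acal_2^d(1/8)$ and $\Ebb\cost(\bs K,N^{-a})\ge S/4$. This yields
$1+\theta_2(\bs b,a)\ge2l/(l+l_0)$, and the claim follows for $l\to\infty$.
\end{proof}

\section{Optimal complexity}\label{sec:optimal}
We now combine the upper and lower bounds. Throughout this section,
$0<\rho\le1/8$ and $a>0$ are fixed. All nontrivial upper bounds are realized by
the method of Section~\ref{sec:fmm}, including its setup, up to an arbitrarily
small loss in the exponent.

Let $3\le\kappa<\kappa(\bs b)$ and $\varepsilon=N^{-a}$, and choose $t$ such that
$H_d(t)=\log N$. Then, $M\le\log(N)/\kappa+m_0+1$ and $J,q\lesssim\log N$. By
Theorem~\ref{thm:fmm} and Corollary~\ref{cor:large}, the expected total cost is
at most
\begin{equation}\label{eq:total}
N^{1+(\log\kappa+C+3a)/\kappa+o(1)}e^{\Gamma},
\end{equation}
uniformly in $d$ and $\Kcal$, where $C$ depends only on $\rho$. We first consider
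the class defined by \eqref{eq:AS}.

\begin{theorem}\label{thm:A}
For every weight sequence, there holds
\[
\theta_1(\bs b,a)=\chi(\bs b).
\]
In particular, $\theta_1(\bs b,a)=1$ if $\kappa(\bs b)<\infty$, as is the case for
$b_k=k^{-r}$, and $\theta_1(\bs b,a)=0$ if and only if $\kappa_d/\log d\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound, we may assume $\chi(\bs b)<1$. Then, $\kappa(\bs b)=\infty$
by \eqref{eq:chikappa}, so that \eqref{eq:total} holds for every $\kappa\ge3$. Let
$\chi'>\chi(\bs b)$ and $m\isdef m_d(t)$. We have $1\le m\le M$ and $t<b_m$, and
$H_d=H_m$ on $[t,\infty)$. Hence,
\begin{align*}
\Gamma&=\big(H_m(t)-H_m(\sqrt m\,t)\big)
+\big(H_m(\sqrt m\,t)-H_m(3\sqrt M\,t)\big)\\
&\le\chi'\log N+\mathcal{O}(1)+m\log\big(3\sqrt{M/m}\big)
\le\chi'\log N+2M+\mathcal{O}(1).
\end{align*}
Here, the term $\mathcal{O}(1)$ accounts for the finitely many $m$ with
$\chi_m>\chi'$, for which the first bracket is at most $m\log m$. Inserting this
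into \eqref{eq:total} and letting $\kappa\to\infty$ gives $\theta_1\le\chi'$.

For the lower bound, let $0<\chi'<\chi(\bs b)$. For infinitely many $d$, there is
$t<b_d$ with
\begin{equation}\label{eq:ratio}
H_d(t)-H_d(\sqrt d\,t)\ge\chi'H_d(t).
\end{equation}
We may also assume $H_d(t)\ge d\sqrt{\log d}$. Otherwise, we replace $t$ by
$t/\sqrt d$. This increases $H_d(t)$ by $\frac d2\log d$ and makes the left-hand
side of \eqref{eq:ratio} equal to $\frac d2\log d$, so that both conditions hold
for large $d$.

Now apply Proposition~\ref{prop:near} with $p=1$ and $W=\lceil\sqrt d\rceil$.
Since $d=o(\log N)$, we obtain
\[
\varepsilon_0\ge C_0^{-d}e^{-4d}=N^{-o(1)},\qquad S\ge N^{1+\chi'-o(1)}.
\]
Thus, $\theta_1\ge\chi'$. The remaining claims follow from \eqref{eq:chikappa}.
\end{proof}

For instance, the weights $b_k=\exp(-c\log^2k)$ have the optimal cost exponent
$2-e^{-1/(4c)}$ by Example~\ref{ex:weights}. In the rotation invariant class, a
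much slower decay is sufficient.

\begin{theorem}\label{thm:B}
There holds $\theta_2(\bs b,a)=0$ if and only if $\kappa(\bs b)=\infty$. Moreover,
there is a constant $C$, depending only on $a$ and $\rho$, such that
\[
\bigg|\theta_2(\bs b,a)-\frac{\log\kappa(\bs b)}{\kappa(\bs b)}\bigg|
\le\frac{C}{\kappa(\bs b)}\quad\text{whenever }1\le\kappa(\bs b)<\infty.
\]
\end{theorem}

\begin{proof}
For $\kappa(\bs b)>3$, the upper bounds follow from \eqref{eq:total} and
$\Gamma\le M\log3$ by letting $\kappa\nearrow\kappa(\bs b)$.

Let $\kappa_*\isdef\kappa(\bs b)<\infty$, and let $d\to\infty$ along a sequence
with $\kappa_d\to\kappa_*$. Fix an integer $W>C_0$ and a number $\mu\ge0$ with
$a(\kappa_*+\mu)\ge4W$. We apply Proposition~\ref{prop:near} with $p=2$ and
$t=b_de^{-\mu}/W$. Then,
\[
H_d(t)=d(\kappa_d+\mu+\log W),\qquad H_d(t)-H_d(Wt)=d\log W.
\]
For large $d$, we have $S\ge N$ and $N^{-a}\le e^{-4Wd}\le\varepsilon_0$.
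Therefore,
\[
\theta_2(\bs b,a)\ge\frac{\log(W/C_0)}{\kappa_*+\mu+\log W}>0.
\]
If $\kappa_*\ge4(C_0+1)/a$, we may take $\mu=0$ and $W=\lfloor a\kappa_*/4\rfloor$.
This yields $\theta_2\ge(\log\kappa_*-C)/\kappa_*$. In any bounded range of
$\kappa_*\ge1$, the asserted estimate is trivial, as $0\le\theta_2\le1$.
\end{proof}

For algebraic weights, we also obtain the exact range of accuracies in which
acceleration by a power of $N$ is possible.

\begin{theorem}\label{thm:C}
If $a<2\kappa(\bs b)-1$, then $\theta_2(\bs b,a)<1$. For $b_k=k^{-r}$ with $r>0$,
there holds
\[
\theta_2(\bs b,a)<1\quad\text{if and only if}\quad a<2r-1.
\]
\end{theorem}

\begin{proof}
If $a<2\kappa(\bs b)-1$, we can choose $\kappa$ and $\tau$ in
Corollary~\ref{cor:small} such that $a\tau<1$. With $H_d(t)=\beta\log N$, the
expected cost is
\[
\mathcal{O}\big(N^{1+a\tau+C\beta}+N^{2-c\beta}\big).
\]
Both exponents are below $2$ for small $\beta>0$. The converse is
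Proposition~\ref{prop:far}.
\end{proof}

If the error is measured in the Frobenius norm, as in \cite{HMQ}, the nearfield
can be discarded and the cost becomes linear in $N$.

\begin{corollary}\label{cor:frob}
Let $\kappa(\bs b)>1/2$. There are $C,\tau>0$ such that, for all $d$, $N$,
$0<\varepsilon<1$ and $\Kcal\in\Acal_2^d(\rho)$, a matrix $\widetilde{\bs K}$ with
$\Ebb\|\bs K-\widetilde{\bs K}\|_F^2\le2\varepsilon^2N^2$ can be assembled and
applied in at most $CN\varepsilon^{-\tau}$ operations. For large finite
$\kappa(\bs b)$, one can take
$\tau=(2\log\kappa(\bs b)+\mathcal{O}(1))/\kappa(\bs b)$.
\end{corollary}

\begin{proof}
Set all off-diagonal nearfield entries to zero. The expected squared error is
then at most $(\varepsilon^2+\Pnear)N^2$. By Corollary~\ref{cor:small}, we achieve
$\Pnear\le\varepsilon^2$ with $H\lesssim1+\log(1/\varepsilon)$, which gives the
first claim. For large $\kappa$, Corollary~\ref{cor:large} shows that
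$H=(2+\mathcal{O}(1/\kappa))\log(1/\varepsilon)+\mathcal{O}(1)$ suffices. We insert
this into the cost bound of that corollary, with $\kappa=\kappa(\bs b)-1$.
\end{proof}

No such result holds for the class $\Acal_1^d(\rho)$ if $\kappa(\bs b)<\infty$.
Indeed, in the proof of Theorem~\ref{thm:A}, the Frobenius error is at least
$\varepsilon_0\sqrt S\ge N^{(1+\chi')/2-o(1)}$ for all programs of length $S$, with
probability at least $1/4$, where $\chi'$ is arbitrarily close to $1$.

\begin{remark}[Positive semidefinite kernels]
The lower bound of Theorem~\ref{thm:B}, and that of Theorem~\ref{thm:A} for $a>1$,
remain valid if only positive semidefinite kernels are admitted. To see this, let
$n\le\min\{W^d,N\}$ be the largest number of cubes in a group, and replace $\bs\Xi$
in \eqref{eq:hardkernel} by $(\bs\Xi+n\bs I)/(2n)$. This matrix has entries of
modulus at most $1$ and is positive semidefinite by diagonal dominance. By Schur's
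product theorem, so is the new kernel. It equals the old one divided by $2n$, plus
a kernel that does not depend on $\bs\Xi$. Since Lemma~\ref{lem:count} admits
affine functionals, Proposition~\ref{prop:near} holds with $\varepsilon_0/(2n)$ in
place of $\varepsilon_0$. This number is at least $N^{-1-o(1)}$ in the proof of
Theorem~\ref{thm:A}, and at least $e^{-4Wd}$ in the proof of Theorem~\ref{thm:B}.
We make no such claim for Theorem~\ref{thm:C}.
\end{remark}

\begin{remark}[Quasi-uniform sites]\label{rem:quasi}
The upper bounds in Theorems~\ref{thm:A} and \ref{thm:B} hold deterministically
for quasi-uniform sites, which are the setting of \cite{HMQ}. Assume that the
minimal distance $q_X$ and the fill distance $h_X$ satisfy $q_X\ge c_Xh_X$ with a
fixed $c_X>0$, on which the constants may depend. Let $c_1\isdef1+3/c_X^2$ and
$\kappa\ge\max\{3,2c_1\}$, and choose $t$ such that
$H=\log N+c_1(H/\kappa+m_0+1)$. Then, $H-\log N\ge c_1M$. The balls of radius
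$h_X$ around the sites cover $\Bcal_d$. Bounding their indicator functions by
Gaussians of width $t$, we find
\[
1\le Ne^{h_X^2/t^2}\prod_{k=1}^d\min\{1,\sqrt\pi\,t/b_k\}
\le Ne^{h_X^2/t^2-H+M}.
\]
Hence, $q_X^2\ge3Mt^2$. By \eqref{eq:edges}, the squared diameter of a finest cell
is at most $2Mt^2$, so that it contains at most one site. The nearfield thus has
at most $N\Csp$ entries. As $H=(1+\mathcal{O}(1/\kappa))\log N+\mathcal{O}(1)$, the
two proofs carry over.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined how dimension weights affect the worst-case cost of black-box
kernel summation for uniformly distributed sites. Under the coordinatewise
smoothness assumption \eqref{eq:AS}, the optimal exponent is $1+\chi(\bs b)$, and
algebraic weights bring no gain. Under its rotation invariant version, the weights
$b_k=k^{-r}$ permit subquadratic cost precisely for the accuracies $N^{-a}$ with
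$a<2r-1$, and the optimal exponent approaches $1$ at the rate $\log(r)/r$.

We have not optimized the constants. Moreover, the small step size \eqref{eq:h}
calls for increased working precision, so that a practical realization will need
better distributed nodes. It remains open to find the exact value of $\theta_2$
for moderate $r$, and to decide whether particular radial kernels admit smaller
exponents than the class $\Acal_2^d(\rho)$ as a whole.

\end{document}
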